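# The Privacy Loss of Privacy-Boosting Mechanisms: A Refutation and a Short Corrected Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The privacy-boosting mechanism of Jiang et al. meets an accuracy requirement by reweighting a differentially private (DP) kernel toward a preferred region. Their main theorem expresses its privacy loss distribution (PLD) as a mixture of three shifted copies of the kernel's PLD. We set out to simplify its proof, but the theorem is false as stated. It fails in every nondegenerate case with a one-dimensional Gaussian kernel and bounded regions, and no other constant weights or shifts repair it. It also fails as an upper bound: it certifies $(0,10^{-5})$-DP for a mechanism that is not $(7,0.08)$-DP. We prove that the formula becomes exact, for all kernels and regions, when the weights are allowed to depend on the kernel's loss. The proof takes two displayed equations. For Gaussian kernels we also prove a constant-weight upper bound that is preserved under composition.

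## 1. Introduction

Differential privacy [3] limits what a released statistic reveals about any individual, at the price of noise. An analyst may need the noisy answer to fall in a preferred region with probability at least $\rho$. The privacy-boosting (PB-DP) mechanism of Jiang, Zhang, Lu, Du, Sharma and Yan [1] achieves this by damping the density of a kernel mechanism outside that region and renormalizing.

The privacy accounting in [1] rests on its Theorem 1. That theorem says that the boosted privacy loss is distributed as the kernel's loss plus an independent three-valued variable. **We do not give a simpler proof of this statement, because it is false.** We disprove it and give a short proof of a corrected statement that covers all of its settings.

The proof in [1, Appendix B] correctly computes the likelihood ratio in four cases. Two errors occur in passing from these ratios to a distribution.

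**Dependence.** The kernel's loss and the applicable case are functions of the same output, yet they are treated as independent. For a one-dimensional Gaussian kernel, the loss determines the case.

**Change of measure.** The output is drawn from the boosted distribution, yet the formula uses the law of the loss under the kernel distribution.

A single conditional expectation corrects both errors. We make three contributions.

1. We derive the exact PLD, with the three shifts of [1], for any kernel and any measurable regions (Theorem 1). The proof needs no ordering of endpoints and no integration over intervals.
2. We show that no constant-weight identity holds for Gaussian kernels with bounded regions (Theorem 2). We also show that the $(\epsilon,\delta)$-DP and Rényi DP guarantees deduced in [1] fail (Proposition 3).
3. For Gaussian kernels, we recover constant-weight accounting as an inequality, using at most five terms for interval regions (Theorem 3 and Proposition 2).

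### 1.1. Related works

Jiang et al. [2] introduced the absolute-error version of the mechanism under the name budget recycling. Their Theorem 1 gives a two-term mixture for its PLD, which our Theorem 2 also rules out. The mechanism and its pointwise likelihood ratios are due to [1], [2]. We know of no earlier correction of either theorem.

Zamani, Sadeghi and Skoglund [10] compute exact privacy profiles for discrete kernels restricted to input-dependent supports. This is the hard-truncation counterpart of Proposition 1. Hu et al. [9] compute Rényi divergences for Gaussians truncated to a fixed interval and show that truncation does not increase them.

Gopi, Lee and Liu [8] compare Lipschitz perturbations of strongly log-concave distributions with the Gaussian mechanism. Our Lemma 1 is a special case of their Theorem 4.1. We prove it directly, through a one-dimensional instance of Caffarelli's contraction theorem [11]. The composition step is the standard argument for dominating pairs, as in Zhu, Dong and Wang [7]. Theorems 1 and 2 use none of these results.

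## 2. Preliminaries of Differential Privacy

Let $P,P'$ be distributions with densities $g,g'$ with respect to a common measure.

**Definition 1 (Privacy loss distribution [4]).** Put $\lambda(y)=\log(g(y)/g'(y))$. The privacy loss of $(P,P')$ is $\lambda(Y)\in(-\infty,\infty]$, where $Y\sim P$. Its law is the PLD.

**Definition 2 (Privacy profile [5]).** For a random variable $L$ and $\epsilon\in\mathbb R$, put
$$\delta_L(\epsilon)=\mathbb E\,(1-e^{\epsilon-L})_+ .$$

If $L$ is the loss of $(P,P')$, then
$$\delta_L(\epsilon)=\int (g-e^\epsilon g')_+=\max_A\{P(A)-e^\epsilon P'(A)\},\tag{1}$$
and the maximum is attained at $A=\{\lambda>\epsilon\}$. A mechanism is $(\epsilon,\delta)$-DP exactly when this quantity is at most $\delta$ for every ordered pair of neighboring datasets.

**Definition 3 (Rényi DP [6]).** For $\alpha>1$, put $D_\alpha(P\|P')=\frac1{\alpha-1}\log\mathbb E\,e^{(\alpha-1)L}$, where $L$ is the loss of $(P,P')$. A mechanism is $(\alpha,\epsilon)$-RDP if this is at most $\epsilon$ for every ordered neighboring pair.

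We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

## 3. The Privacy Boosting Framework Revisited

### 3.1. The Mechanism and the Published Formula

Fix a query $Q$ and neighboring datasets $X,X'$. Let $P,P'$ be the kernel's output distributions and $S,S'$ the preferred regions. For a boosting rate $q\in[0,1)$, define
$$w(y)=\begin{cases}1,&y\in S,\\1-q,&y\notin S,\end{cases}\qquad c=\mathbb E_P\,w=1-q+qP(S).$$
Define $w',c'$ likewise from $S',P'$. The boosted distributions $B,B'$ have densities $wg/c$ and $w'g'/c'$. In [1], $q$ is the least rate that gives $B(S)\ge\rho$ for all datasets. We exclude $q=1$, where $\mathcal L_2$ below is infinite.

Let $Z$ be the loss of $(P,P')$ and $\Gamma$ the loss of $(B,B')$, with PLDs $f_Z$ and $f_\Gamma$. Following [1], set $\mathcal L_1=\log(c'/c)$ and $\mathcal L_2=-\log(1-q)$. The three shifts are
$$s_1=\mathcal L_1+\mathcal L_2,\qquad s_2=\mathcal L_1-\mathcal L_2,\qquad s_3=\mathcal L_1 .$$

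Theorem 1 of [1] asserts that
$$f_\Gamma(\gamma)=\sum_{i=1}^3W_i\,f_Z(\gamma-s_i).\tag{2}$$
Here $W_1$ is the $P$-mass between $\sup S$ and $\sup S'$, $W_2$ is the $P$-mass between $\inf S$ and $\inf S'$, and $W_3=1-W_1-W_2$.

From (2), Propositions 1 and 2 of [1] deduce the following privacy profile and, for an $(\alpha,\epsilon_0)$-RDP kernel, the following RDP parameter:
$$\delta_{\rm pub}(\epsilon)=\max_{X,X'}\sum_iW_i\,\delta_Z(\epsilon-s_i),\qquad
\epsilon_{\rm pub}(\alpha)=\epsilon_0+\max_{X,X'}\frac{\log\sum_iW_ie^{(\alpha-1)s_i}}{\alpha-1}.\tag{3}$$

### 3.2. Privacy Analysis

Partition the output space into $E_1=S\setminus S'$, $E_2=S'\setminus S$ and the remainder $E_3$. With $Y\sim P$ and $Z=\lambda(Y)$, define
$$V_i(z)=\frac1c\,\mathbb E\big[w(Y)\mathbf 1_{E_i}(Y)\mid Z=z\big].$$

**Theorem 1 (Exact PLD).** *For any kernel, any measurable regions and any $q\in[0,1)$,*
$$f_\Gamma(\gamma)=\sum_{i=1}^3V_i(\gamma-s_i)\,f_Z(\gamma-s_i).\tag{4}$$
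*This is an identity of measures, so $Z$ need not have a density. Precisely, for every measurable $\psi:(-\infty,\infty]\to[0,\infty]$,*
$$\mathbb E\,\psi(\Gamma)=\sum_{i=1}^3\mathbb E\big[V_i(Z)\,\psi(Z+s_i)\big].\tag{5}$$

The proof is in Appendix A. The only change from (2) is that each constant $W_i$ becomes a function $V_i$.

These functions are explicit when $\lambda$ is injective, as it is for two distinct Gaussians on $\mathbb R$ of equal variance. In that case $V_i(\lambda(y))=w(y)\mathbf 1_{E_i}(y)/c$. The next theorem shows that constants cannot take their place.

**Theorem 2 (No constant weights).** *Let the kernel be $\mathcal N(Q(X),\sigma^2)$ on $\mathbb R$. Suppose that $Q(X)\ne Q(X')$, that $0<q<1$, and that $S,S'$ are bounded with $P(S)>0$. Then $\Gamma$ is not distributed as $Z+R$ for any real random variable $R$ independent of $Z$. In particular, (2) is false.*

The proof, in Appendix B, compares tails. Since $R$ is arbitrary, the identity cannot be rescued by exchanging $W_1$ and $W_2$, by computing them under $B$, or by changing the shifts.

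Taking $\psi(\gamma)=(1-e^{\epsilon-\gamma})_+$ and $\psi(\gamma)=e^{(\alpha-1)\gamma}$ in (5) gives the exact replacements for (3).

**Proposition 1.** *In the setting of Theorem 1,*
$$\delta_\Gamma(\epsilon)=\sum_i\mathbb E\big[V_i(Z)(1-e^{\epsilon-s_i-Z})_+\big],$$
$$D_\alpha(B\|B')=\frac1{\alpha-1}\log\sum_i\mathbb E\big[V_i(Z)\,e^{(\alpha-1)(Z+s_i)}\big].$$

The appeal of (3) is that it reuses an existing accountant for the kernel. For Gaussian kernels, an inequality retains this feature.

Let $A_1,\dots,A_k$ be disjoint nonempty open intervals that cover all but finitely many points of $\mathbb R$, with $w$ and $w'$ constant on each. If $S,S'$ are intervals, cutting at their endpoints gives $k\le5$. Put
$$U_j=B(A_j),\qquad \ell_j=\log\frac{B(A_j)}{B'(A_j)}.$$

**Theorem 3 (Constant-weight bound).** *For a Gaussian kernel on $\mathbb R$ and such a partition, every $\epsilon\in\mathbb R$ satisfies*
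$$\delta_\Gamma(\epsilon)\;\le\;\sum_{j=1}^kU_j\,\delta_Z(\epsilon-\ell_j)\;\le\;\delta_\Gamma(\epsilon)+\delta_Z(0).\tag{6}$$
*Moreover, for every $\alpha>1$,*
$$D_\alpha(B\|B')\le D_\alpha(P\|P')+\frac1{\alpha-1}\log\sum_jU_je^{(\alpha-1)\ell_j}.$$

The proof is in Appendix C. It charges first for revealing which interval contains the output, and then for revealing its position in that interval. The second step costs no more than the kernel does.

### 3.3. Accounting under Sequential Composition

The loss of $T$ independent runs on the same pair $X,X'$ is a sum of $T$ independent copies of $\Gamma$. Its exact PLD is therefore the $T$-fold convolution of (4). Write $\delta_\Gamma^T$ for its profile, and $\delta_Z^T$ for that of $T$ runs of the kernel.

**Proposition 2.** *In the setting of Theorem 3,*
$$\delta^T_\Gamma(\epsilon)\le\sum_{e_1+\dots+e_k=T}\binom{T}{e_1,\dots,e_k}\Big(\prod_jU_j^{e_j}\Big)\,\delta_Z^T\Big(\epsilon-\sum_je_j\ell_j\Big).$$

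For Gaussian kernels, this replaces Proposition 3 of [1]. All results in this section concern one ordered pair of datasets. A guarantee for the mechanism requires the supremum over neighboring pairs.

## 4. Case Study: Two Types of Preferred Regions

### 4.1. Absolute-error regions

Let $S=[Q(X)-\tau,Q(X)+\tau]$ with $\tau>0$. For an additive kernel, $\mathcal L_1=0$.

**Remark 1.** Here (2) can be refuted by a moment calculation that also covers the Laplace kernel. Suppose the noise density is positive, symmetric and unimodal, $0<q<1$, and $Q(X')>Q(X)$. Then $W_2\ge W_1>0$, because $|-\tau+t|\le\tau+t$ for $t\ge0$. Positivity of the densities gives $\mathbb E e^{-Z}=\mathbb E e^{-\Gamma}=1$. But (2) would give
$$\mathbb E e^{-\Gamma}=W_1(1-q)+\frac{W_2}{1-q}+W_3=1+q\Big(\frac{W_2}{1-q}-W_1\Big)>1 .$$

One might still hope that (3) is a conservative bound. The following proposition, proved in Appendix D, shows that it is not.

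**Proposition 3.** *Take a counting query of sensitivity $1$, a Gaussian kernel of variance $\sigma^2$, and $\tau=5$.*

*(a) If $\rho=0.9$ and $\sigma=10^5$, then $\delta_{\rm pub}(0)<10^{-5}$, but the mechanism is not $(7,0.08)$-DP.*

*(b) Fix $\rho=0.9$ and $\alpha>1$, and let $\epsilon_0=\alpha/(2\sigma^2)$ be the kernel's RDP parameter. For all large $\sigma$, the mechanism is not $(\alpha,\epsilon_{\rm pub}(\alpha))$-RDP.*

*(c) Suppose the $W_i$ are computed under $B$ instead of $P$. For $\sigma=1$ and $q$ close to $1$, the resulting profile still understates the true one at $\epsilon=\mathcal L_2$.*

In (a), the kernel is so wide that it almost never lands in $S\setminus S'$. The boosted mechanism lands there about 9% of the time, and such an output nearly identifies the dataset.

### 4.2. Fixed regions

If $S=S'$, the boosted log-likelihood ratio is $\lambda+\mathcal L_1$ at every point. Even so, Theorem 2 shows that the PLD need not be a shift of $f_Z$. This case isolates the change-of-measure error. The correct formula is
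$$f_\Gamma(\gamma)=V_3(\gamma-\mathcal L_1)\,f_Z(\gamma-\mathcal L_1).$$

## 5. Discussions

**What is unaffected.** The mechanism of [1] is well defined and meets its utility constraint. The pure local DP guarantee for its randomized response also stands, since the three output probabilities are within a factor $e^\epsilon$ of one another.

**What is not settled here.** Privacy parameters obtained from (3) should be recomputed. We have not repeated the experiments of [1], and we do not determine how much of the reported gain over the Gaussian mechanism remains. We also do not identify the worst neighboring pair for each type of region. Theorem 1 and Proposition 1 hold for all kernels, whereas Theorem 3 and Proposition 2 are proved only for one-dimensional Gaussian kernels.

## 6. Conclusions

The published PLD formula for privacy boosting is neither an identity nor a safe bound. Replacing its constant weights by conditional expectations gives an exact formula with a very short proof. For Gaussian kernels, constant weights can still be used in an upper bound, provided that both the weights and the shifts come from the boosted probabilities of intervals.

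## References

[1] B. Jiang, W. Zhang, D. Lu, J. Du, S. Sharma, and Q. Yan, "Meeting utility constraints in differential privacy: A privacy-boosting approach," IEEE S&P, 2025. arXiv:2412.10612. Statement numbers refer to the arXiv text.

[2] B. Jiang, J. Du, S. Sharma, and Q. Yan, "Budget recycling differential privacy," IEEE S&P, 2024. arXiv:2403.11445.

[3] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," TCC, 2006.

[4] D. M. Sommer, S. Meiser, and E. Mohammadi, "Privacy loss classes: The central limit theorem in differential privacy," PoPETs, 2019(2), pp. 245–269.

[5] B. Balle, G. Barthe, and M. Gaboardi, "Privacy amplification by subsampling: Tight analyses via couplings and divergences," NeurIPS, 2018.

[6] I. Mironov, "Rényi differential privacy," IEEE CSF, 2017.

[7] Y. Zhu, J. Dong, and Y.-X. Wang, "Optimal accounting of differential privacy via characteristic function," AISTATS, 2022. arXiv:2106.08567.

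[8] S. Gopi, Y. T. Lee, and D. Liu, "Private convex optimization via exponential mechanism," COLT, 2022. arXiv:2203.00263.

[9] S. Hu, S. Mahloujifar, V. Smith, K. Chaudhuri, and C. Guo, "Privacy amplification for the Gaussian mechanism via bounded support," arXiv:2403.05598, 2024.

[10] A. Zamani, P. Sadeghi, and M. Skoglund, "Sparse kernel mechanisms for locally differentially private discrete channels," arXiv:2610.07993, 2026.

[11] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," Comm. Math. Phys., vol. 214, pp. 547–563, 2000.

## Appendix A. Proof of Theorem 1

Since $w=(1-q)e^{\mathcal L_2\mathbf 1_S}$ and $w'=(1-q)e^{\mathcal L_2\mathbf 1_{S'}}$,
$$\log\frac{wg/c}{w'g'/c'}=\lambda+\mathcal L_1+\mathcal L_2(\mathbf 1_S-\mathbf 1_{S'})=\lambda+s_i\quad\text{on }E_i .$$
Using $dB/dP=w/c$ and then conditioning on $Z$, we obtain
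$$\mathbb E\,\psi(\Gamma)=\sum_i\mathbb E\Big[\frac{w(Y)}c\mathbf 1_{E_i}(Y)\,\psi(Z+s_i)\Big]=\sum_i\mathbb E\big[V_i(Z)\,\psi(Z+s_i)\big].\qquad\blacksquare$$

## Appendix B. Proof of Theorem 2

Here $\lambda$ is a nonconstant affine function, so $f_Z$ is a Gaussian density and $\lambda(S\cup S')$ is bounded. Outside that set, $V_1=V_2=0$ and $V_3=\kappa$, where
$$\kappa=\frac{1-q}{1-q+qP(S)}<1 .$$
By (4), $f_\Gamma(\gamma)=\kappa f_Z(\gamma-\mathcal L_1)$ for almost all sufficiently large $\gamma$.

Suppose that $\Gamma$ is distributed as $Z+R$. Then it has density $\gamma\mapsto\mathbb E f_Z(\gamma-R)$. This function is entire, because $f_Z$ is entire and bounded on every horizontal strip. It agrees with the entire function $\kappa f_Z(\gamma-\mathcal L_1)$ on a half-line, and hence everywhere. Integrating over $\mathbb R$ gives $1=\kappa$, a contradiction.

The right side of (2) is entire and has integral $1$ whatever the sign of $W_3$, so the same argument applies to it. $\blacksquare$

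## Appendix C. Proofs of Theorem 3 and Proposition 2

**Lemma 1 (special case of [8]).** *Let $P,P'$ be Gaussians on $\mathbb R$ with equal variance and loss $Z$. Let $Z_A$ be the loss after both are conditioned on the same nonempty open interval $A$. Then $\delta_{Z_A}(\epsilon)\le\delta_Z(\epsilon)$ for all $\epsilon\in\mathbb R$.*

*Proof.* The case of equal means is trivial. Otherwise, rescale and reflect so that $P=\mathcal N(\theta_1,1)$ and $P'=\mathcal N(\theta_0,1)$, with $\mu=\theta_1-\theta_0>0$. Write $A=(a,b)$ and fix $t\in A$. Let $Y_\theta$ have the law $\mathcal N(\theta,1)$ conditioned on $A$, and put $F(\theta)=\Pr[Y_\theta>t]$. Differentiating the density gives
$$\frac{dF}{d\theta}=\operatorname{Cov}\big(Y_\theta,\mathbf 1\{Y_\theta>t\}\big).$$

Put $u=\Phi(a-\theta)$ and $m=\Phi(b-\theta)-u$. We may take $Y_\theta=\theta+H(N)$, where $N$ is standard normal and $H(n)=\Phi^{-1}(u+m\Phi(n))$.

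The function $I=\varphi\circ\Phi^{-1}$ has derivative $-\Phi^{-1}$, so it is concave on $[0,1]$. It vanishes at both endpoints. Therefore
$$\varphi(H(n))=I\big(u\cdot1+m\,\Phi(n)+(1-u-m)\cdot0\big)\ge m\,\varphi(n).$$
Thus $dH/dn=m\varphi(n)/\varphi(H(n))\le1$, and $n-H(n)$ is nondecreasing.

The event $\{Y_\theta>t\}$ equals $\{N>r\}$, where $r=-\Phi^{-1}(F(\theta))$. Two nondecreasing functions of $N$ have nonnegative covariance. Applying this to $N-H(N)$ and $\mathbf 1\{N>r\}$ gives
$$\frac{dF}{d\theta}\le\operatorname{Cov}\big(N,\mathbf 1\{N>r\}\big)=\varphi(r)=I(F(\theta)).$$
Hence $\Phi^{-1}(F(\theta))$ has derivative at most $1$. With $x=\Phi^{-1}(F(\theta_0))$, it follows that
$$F(\theta_1)-e^\epsilon F(\theta_0)\le\Phi(x+\mu)-e^\epsilon\Phi(x)\le\delta_Z(\epsilon).$$
The last step is (1) applied to the half-line $(\theta_0-x,\infty)$.

The conditioned pair has an increasing likelihood ratio, so its maximizing set in (1) is some $(t,b)$, or $\emptyset$, or $A$. We have just handled the first kind. The other two give $0$ and $1-e^\epsilon$, both at most $\delta_Z(\epsilon)$. $\blacksquare$

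*Proof of Theorem 3.* Since $w,w'$ are constant on $A_j$, conditioning $(B,B')$ on $A_j$ gives the same pair as conditioning $(P,P')$. Given that the output lies in $A_j$, the loss $\Gamma$ is therefore distributed as $\ell_j+Z_{A_j}$. By Lemma 1,
$$\delta_\Gamma(\epsilon)=\sum_jU_j\,\delta_{Z_{A_j}}(\epsilon-\ell_j)\le\sum_jU_j\,\delta_Z(\epsilon-\ell_j)=\delta_{Z+R}(\epsilon),\tag{7}$$
where $R=\ell_J$ for an index $J$ independent of $Z$ with $\Pr[J=j]=U_j$.

For $x,y\ge0$ we have $(1-xy)_+\le(1-x)_++(1-y)_+$. Hence $\delta_{Z+R}(\epsilon)\le\delta_R(\epsilon)+\delta_Z(0)$. Also $\delta_R(\epsilon)$ is the maximum in (1) for $(B,B')$ restricted to unions of the $A_j$, so $\delta_R\le\delta_\Gamma$. This proves (6).

For the Rényi bound, use the identity
$$e^{(\alpha-1)\gamma}=\alpha(\alpha-1)\int_{\mathbb R}e^{(\alpha-1)\epsilon}(1-e^{\epsilon-\gamma})_+\,d\epsilon .$$
Integrating (7) against $\alpha(\alpha-1)e^{(\alpha-1)\epsilon}$ gives $\mathbb E e^{(\alpha-1)\Gamma}\le\mathbb E e^{(\alpha-1)Z}\;\mathbb E e^{(\alpha-1)R}$. Taking logarithms finishes the proof. $\blacksquare$

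*Proof of Proposition 2.* For any real random variable $K$ independent of $\Gamma,Z,R$, inequality (7) gives
$$\delta_{\Gamma+K}(\epsilon)=\mathbb E\,\delta_\Gamma(\epsilon-K)\le\mathbb E\,\delta_{Z+R}(\epsilon-K)=\delta_{Z+R+K}(\epsilon).$$
Replace the $T$ copies of $\Gamma$ by independent copies of $Z+R$, one at a time. Then condition on the number $e_j$ of copies of $J$ that equal $j$. $\blacksquare$

## Appendix D. Proof of Proposition 3

Let $\eta=1/(\sigma\sqrt{2\pi})$ be the peak of the kernel density. For every neighboring pair,
$$\mathcal L_1=0,\qquad W_1,W_2\le\eta,\qquad \delta_Z(0)\le2\Phi\big(\tfrac1{2\sigma}\big)-1\le\eta .$$
For the lower bounds, take $Q(X)=0$ and $Q(X')=1$. Then $E_1=[-5,-4)$.

**(a)** Let $p=P(S)\le10\eta$, which is less than $0.9$ whenever $\sigma\ge5$. The constraint $B(S)=0.9$ makes the boosted density equal to $0.9\,g/p$ on $S$ and to $0.1\,g/(1-p)\le g$ elsewhere. The same holds for $B'$ with $g',S'$. Consequently,
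$$e^{\mathcal L_2}=\frac{9(1-p)}p,\qquad B(E_1)\ge0.09\,e^{-25/(2\sigma^2)},\qquad B'(E_1)\le\eta .\tag{8}$$

Since $\delta_Z$ is nonincreasing and at most $1$,
$$\delta_{\rm pub}(0)\le\max_{X,X'}\{W_1+(W_2+W_3)\,\delta_Z(0)\}\le2\eta .$$
For $\sigma=10^5$ we have $\eta<4\cdot10^{-6}$, so $\delta_{\rm pub}(0)<10^{-5}$. On the other hand, (1) and (8) give
$$\delta_\Gamma(7)\ge B(E_1)-e^7B'(E_1)>0.089-1097\cdot4\cdot10^{-6}>0.08 .$$

**(b)** As $\sigma\to\infty$, we have $p\sim10\eta$. Therefore
$$\epsilon_{\rm pub}(\alpha)\le\frac{\alpha}{2\sigma^2}+\frac{\log\big(1+\eta\,(9/p)^{\alpha-1}\big)}{\alpha-1}=\frac{(\alpha-2)_+}{\alpha-1}\log\sigma+O(1).$$
By Hölder's inequality on $E_1$ and (8),
$$D_\alpha(B\|B')\ge\frac{\log\big(B(E_1)^\alpha B'(E_1)^{1-\alpha}\big)}{\alpha-1}\ge\log\sigma-O(1).$$
Since $(\alpha-2)_+<\alpha-1$, the true divergence exceeds $\epsilon_{\rm pub}(\alpha)$ for all large $\sigma$.

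**(c)** Let $\sigma=1$ and $\beta=B(E_1)$. Since $c\le1$, we have $\beta\ge P(E_1)>0$ for every $q$. On $E_1$ we have $\lambda(y)=\frac12-y>4.5$, so
$$\delta_\Gamma(\mathcal L_2)\ge(1-e^{-4.5})\,\beta>0.98\,\beta .$$

Neighboring pairs with equal answers contribute $0$ to the modified profile at $\epsilon=\mathcal L_2$. For the other pairs, translation shows that the modified $W_1$ is either $B([4,5])=\beta$ or $B([5,6])\le\beta$. Since $\delta_Z(0)\le\eta<0.4$, the modified profile at $\mathcal L_2$ is at most $0.4\,\beta+\delta_Z(\mathcal L_2)$. As $q\to1$, the last term tends to $0$ while $\beta$ stays bounded below. The modified profile is therefore eventually less than $0.98\,\beta$. $\blacksquare$
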